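# Minimax Inference for the Optimal Value in Derivative-Free Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal value of an equality-constrained stochastic program in $d$ variables can be estimated from function values. Suppose that the Lagrangian has $\beta\ge3$ bounded derivatives near a regular solution, and that each of $t$ samples may be evaluated at $q$ points. The solution can then be located to distance $\varepsilon=(d^2/t)^{(\beta-1)/(2\beta)}$ if $q=1$, and $\varepsilon=d/\sqrt{qt}$ if $q\ge2$. In the worst case, every computed point has an optimality gap of order at least $\varepsilon^2$. We prove that the minimax error for the optimal value is
$$t^{-1/2}+\varepsilon^2/\sqrt d+\varepsilon^{\beta},$$
up to dimension-free constants and, for $q=1$, a logarithmic factor in the last term. The value can therefore be estimated up to $\sqrt d$ times more accurately than it can be attained. We also find exactly when derivative-free confidence intervals can match those of an oracle that knows the solution. For three bounded derivatives, the condition is $t/d^5\to\infty$ with one evaluation per sample, and $t/d^3\to\infty$ with any fixed larger number. The estimator is one-pass and forms no matrices.

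## 1 Introduction

This paper concerns the optimal value $f^\star=f(x^\star)$ at a regular local solution of
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=\mathbb E[C(x;\xi)]=0\in\mathbb R^m .\tag{1}$$
Deterministic constraints and unconstrained problems are special cases. In hyperparameter tuning, $f^\star$ is the best achievable validation loss. In simulation optimization, it is the benchmark for certifying a candidate solution or comparing two systems. We write $\theta=(x,\lambda)\in\mathbb R^D$ with $D=d+m$, and
$$L(\theta;\xi)=F(x;\xi)+\lambda^\top C(x;\xi),\qquad \mathcal L(\theta)=\mathbb E[L(\theta;\xi)],\qquad f^\star=\mathcal L(\theta^\star).$$

With full access to $t$ sample functions in fixed dimension, the optimal value $\hat f$ of the sample average approximation satisfies
$$\sqrt t\,(\hat f-f^\star)\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}L(\theta^\star;\xi)\tag{2}$$
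(Shapiro et al., 2021, Chapter 5). An oracle that averages $L(\theta^\star;\xi_i)$ has the same limit.

Black-box problems offer much less access. A **$(t,q)$-method** draws at most $t$ independent samples and evaluates $(F,C)(\cdot\,;\xi_i)$ at no more than $q$ points for each. The points, and the order in which samples are visited, may depend on all earlier answers and on internal randomness. The case $q=1$ includes the classical model with independent observation noise (Polyak and Tsybakov, 1990). The case $q\ge2$ allows common random numbers (Duchi et al., 2015).

Derivative-free inference for the *solution* was developed by Chen et al. (2024) without constraints, and by Na (2025) and Ye and Na (2026) with constraints. The last two works use $q=4$ and three bounded derivatives. Their limit theorems hold in fixed dimension, with a covariance whose excess over the optimum grows linearly in $d$. Ye and Na name nonasymptotic bounds as an open direction.

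For the *value*, root-$t$ estimation in fixed dimension is due to Mokkadem and Pelletier (2007) and Belitser et al. (2012). Akhavan et al. (2020, Theorem 4.1) obtained a dimension-free leading term $\sigma/\sqrt t$, plus a remainder that accounts for the error of their optimization algorithm. That error depends polynomially on $d$; see Zhang et al. (2026a) for sharp optimization rates. To our knowledge, it has remained open whether value estimation must incur this error, and how many samples (2) requires as $d$ grows.

We answer both questions. Put $s=\beta-1$ and
$$\varepsilon=\begin{cases}(d^2/t)^{s/(2\beta)},&q=1,\\ d/\sqrt{qt},&2\le q\le d+1.\end{cases}\tag{3}$$
In the worst case, any point returned by a $(t,q)$-method has an optimality gap of order at least $\varepsilon^2$. Nevertheless, over the class $\mathfrak P$ of Section 3.1,
$$\inf_{\hat f}\ \sup_{\mathfrak P}\ \mathbb E|\hat f-f^\star|\ \asymp\ \frac1{\sqrt t}+\frac{\varepsilon^2}{\sqrt d}+\varepsilon^\beta ,\tag{4}$$
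except that for $q=1$ our upper bound multiplies the last term by a power of $\log(e/\varepsilon)$. For $\beta=3$, the results are as follows.

| | $q=1$ | fixed $q\ge2$ |
|---|---|---|
| Optimality gap $\varepsilon^2$ | $d^{4/3}t^{-2/3}$ | $d^2/t$ |
| Minimax error for $f^\star$ | $t^{-1/2}+d^{5/6}t^{-2/3}+d^2/t$ | $t^{-1/2}+d^{3/2}/t+d^3/t^{3/2}$ |
| The gap is $o(t^{-1/2})$ iff | $t\gg d^8$ | $t\gg d^4$ |
| The limit (2) is attainable iff | $t\gg d^5$ | $t\gg d^3$ |

Related phenomena are known for passively observed data. Kong and Valiant (2018) estimate the best achievable error of a linear model from fewer samples than are needed to fit it. Terms of the form $\varepsilon^\beta$ arise in smooth functional estimation (Nemirovski, 2000; Koltchinskii and Zhilova, 2021), and Lin et al. (2024) study bias correction for Z-estimators. Value estimation for linear bandits is treated in arXiv:2612.11476. In Problem (1), the objective is an unknown nonlinear function and the queries are adaptive. When $q=1$, even its gradient can be estimated only with a smoothing bias.

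**Technical Contributions.**

**(a) A nearly unbiased KKT solver.** We construct a recursive solver with error $\delta$, bias $\delta^{s}$, and fluctuations of order $\delta/\sqrt D$ along smooth statistics. It needs only an invertible KKT matrix and never estimates that matrix.

**(b) Integration across bandwidths.** For $q=1$, balancing bias and fluctuation at a single bandwidth gives $(d^{3/2}/t)^{s/\beta}$, which exceeds $\varepsilon^2/\sqrt d$ by the factor $d^{1/(2\beta)}$. We instead integrate the change in the optimal value along a path of smoothed problems. The noisy solutions at fine scales then enter only through functions with small gradients.

**(c) Matching lower bounds and an exact threshold.** One prior on strongly convex problems yields all three terms of (4) against arbitrary adaptive methods. It also shows that (2) fails when $t$ is a constant multiple of the threshold.

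**Organization and notation.** Section 2 describes the estimator and Section 3 bounds its risk. Section 4 gives the lower bound, Section 5 treats inference, and Section 6 concludes. The proofs are in the appendices.

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced multilinear operator norm, and $\|Z\|_k=(\mathbb E\|Z\|^k)^{1/k}$. We let $\mathbb B$ be the closed unit ball of $\mathbb R^D$ and set $p=2\beta$. Constants, including those hidden in $\lesssim$, depend only on the class parameters $(\beta,\kappa,r)$.

## 2 Multiscale Debiased Value Estimation

We center coordinates at the initial point $(x_0,\lambda_0)$. Translating $x$ and replacing $F$ by $F+\lambda_0^\top C$ leaves $f^\star$ unchanged.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The map $R_a(\theta)=\chi(\|\theta\|^2/a^2)\theta$ is the identity on $\frac a2\mathbb B$, takes values in $a\mathbb B$, and satisfies $\|\nabla^jR_a\|\lesssim a^{1-j}$. We write $R=R_{1/2}$.

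### 2.1 Gradient estimates

Let $U$, $V$ and $T$ be independent and uniform on the unit sphere, on $\mathbb B$ and on $[-1,1]$, respectively. Fix an odd polynomial $K$ with $\mathbb E[T^jK(T)]=\mathbf 1_{\{j=1\}}$ for $0\le j\le\beta$.

For $q=1$ we use the kernel estimate of Polyak and Tsybakov (1990) and Bach and Perchet (2016):
$$G_h(\theta)=\frac Dh\,K(T)\,L(\theta+hTU;\xi)\,U,\qquad \mathcal L_h(\theta)=\mathbb E[TK(T)\,\mathcal L(\theta+hTV)].$$
For $q\ge2$ we use independent directions $U_i$ and a single sample:
$$G^\flat_h(\theta)=\frac{D}{(q-1)h}\sum_{i=1}^{q-1}\{L(\theta+hU_i;\xi)-L(\theta;\xi)\}U_i,\qquad \mathcal L_h^\flat(\theta)=\mathbb E[\mathcal L(\theta+hV)].$$
These estimates are unbiased for $\nabla\mathcal L_h$ and $\nabla\mathcal L^\flat_h$. Also, $TK(T)L(\theta+hTV;\xi)$ is an unbiased evaluation of $\mathcal L_h(\theta)$.

### 2.2 A nearly unbiased solver

Applying a nonlinear map to a noisy point creates bias. We remove it with the extrapolation weights used by Jiao and Han (2020) and Koltchinskii (2022):
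$$w_j=\prod_{0\le i\le s-2,\ i\ne j}\frac{2^j}{2^j-2^i},\qquad 0\le j\le s-2 .$$
For a random map $\hat\Phi$ and a random vector $X$, define
$$\hat\Phi\star X=\sum_{j=0}^{s-2}w_j\,\hat\Phi^{(j)}(\bar X_j).$$
Here $\hat\Phi^{(j)}$ is a copy of $\hat\Phi$, and $\bar X_j$ is the mean of $2^j$ copies of $X$. All copies are mutually independent.

Let $G$ be unbiased for $\nabla\Psi$, with noise level $\nu$ as specified in Section 3.2. Let $\hat\Gamma_\delta$ be the mean of $\lceil D\nu^2/\delta^2\rceil$ independent copies of $G\circ R$. Set
$$\Phi_\pm=\mathrm{id}\pm\frac{\nabla\Psi\circ R}{\kappa'},\qquad \hat\Phi_\pm=\mathrm{id}\pm\frac{\hat\Gamma_\delta}{\kappa'},\qquad \Phi_\circ=(\Phi_-\circ\Phi_+)^J\circ R_a .$$
An ascent step followed by a descent step is locally contractive even if the Hessian is indefinite; compare the negative stepsizes of Shugart and Altschuler (2025). Let $\hat\Phi_{\circ,\delta}$ be the random version of $\Phi_\circ$ obtained by using $\hat\Phi_\pm$ and replacing each composition by $\star$.

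Put $B=2^s$. Let $j_0\ge0$ be the largest integer with $\delta B^{j_0/2}\le\bar\delta$, and set $\delta^{(j)}=\delta B^{(j_0-j)/2}$. The solver is
$$X_0=0,\qquad X_j=\hat\Phi_{\circ,\delta^{(j)}}\star X_{j-1},\qquad \mathrm{Solve}(\Psi,\delta)=X_{j_0}.\tag{5}$$
It returns $0$ if $\delta>\bar\delta$. The constants $\kappa',J,a,\bar\delta$ are fixed in Section 3.2 and Appendix B.2.

### 2.3 Algorithm design

The estimator computes a pilot $\hat\theta\in\frac14\mathbb B$, averages $L(\hat\theta;\xi_i)$, and adds a correction $\hat I$ that estimates $f^\star-\mathcal L(\hat\theta)$. Every step uses fresh samples.

**Increments.** Let $\theta_\Psi$ be the critical point of $\Psi$, and let $g$ be a function that can be evaluated without bias. To estimate $g(\theta_\Psi)-g(\hat\theta)$, draw $s$ independent copies $X^{(i)}$ of $\mathrm{Solve}(\Psi,\delta)$ and put $Y_i=X^{(i)}-\hat\theta$. Given an integer $n$, set
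$$b(n,\delta)=\max_{k\in\{1,s\}}(\delta^k/\sqrt n)^{1/(\beta+k)},\qquad \alpha=b(n,\delta)/\delta .$$
For $1\le k\le s$ and independent copies $T_i$ of $T$, define
$$M_k=\alpha^{-k}\,\mathbb E_{T}\Big[K(T_1)\cdots K(T_k)\,(g\circ R)\Big(\hat\theta+\alpha\sum_{i\le k}T_iY_i\Big)\Big].\tag{6}$$
This is a finite-difference approximation of $\nabla^kg(\hat\theta)[Y_1,\dots,Y_k]$. Let $\hat M_k$ be its Monte Carlo estimate from $n$ draws of $(T_1,\dots,T_k)$, each with a fresh evaluation of $g$. The increment estimate is
$$\hat I(g,\Psi,\delta,n)=\sum_{k=1}^s\hat M_k/k!.$$

**Correction for $q\ge2$.** Take $\Psi=\mathcal L^\flat_h$ with $h=\varepsilon^\beta$. Let $\hat\theta$ be the projection of $\mathrm{Solve}(\Psi,\varepsilon)$ onto $\frac14\mathbb B$, and set $\hat I=\hat I(\mathcal L,\Psi,\varepsilon,t)$.

**Correction for $q=1$.** Define
$$\Lambda=\log(e/\varepsilon),\qquad \zeta=\max\{d^{-1/2},\ \varepsilon^{s-1}\Lambda^{8\beta}\},$$
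and let $\bar\ell$ be the largest integer with $4^{-s\bar\ell}\ge\zeta$. For $0\le\ell\le\bar\ell$, put
$$h_\ell=2^{-\ell}\varepsilon^{1/s},\qquad \delta_\ell=(\ell+1)2^\ell\varepsilon,\qquad n_\ell=\lceil t/(\ell+1)^2\rceil .$$
Write $g_h=\mathcal L_h-\mathcal L_{2h}$ and $\Psi_{h,u}=\mathcal L_{2h}+ug_h$. Fix a quadrature rule $(u_i,\omega_i)_{i\le\beta}$ on $[0,1]$ that is exact for polynomials of degree $s$. Let $\hat\theta$ be the projection of $\mathrm{Solve}(\mathcal L_{h_0},\varepsilon)$ onto $\frac14\mathbb B$, and set
$$\hat I=\hat I(\mathcal L_{h_0},\mathcal L_{h_0},\delta_0,n_0)+\sum_{\ell=1}^{\bar\ell}\sum_{i}\omega_i\,\hat I(g_{h_\ell},\Psi_{h_\ell,u_i},\delta_\ell,n_\ell)+\hat I(\mathcal L-\mathcal L_{h_{\bar\ell}},\mathcal L_{h_{\bar\ell}},\delta_{\bar\ell},n_{\bar\ell}).\tag{7}$$
The middle sum discretizes the envelope theorem along the path of bandwidths. It is in the spirit of path sampling (Gelman and Meng, 1998) and multilevel Monte Carlo (Giles, 2008).

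**Output.** The pilot and correction use at most $\mathcal C_0t$ samples for a constant $\mathcal C_0$. To respect the budget, we run them with $t'=\lfloor t/(2\mathcal C_0)\rfloor$ in place of $t$. With the remaining $t_0\ge t/2$ samples, we return
$$\hat f=\frac1{t_0}\sum_{i=1}^{t_0}L(\hat\theta;\xi_i)+\hat I.\tag{8}$$

When (5) is evaluated depth first, the method reads each sample once. It stores $O(D\log(et))$ numbers and performs $O(D)$ arithmetic operations per function evaluation.

## 3 Nonasymptotic Risk Analysis

### 3.1 Assumptions

Fix an integer $\beta\ge3$ and constants $\kappa\ge\beta+4$ and $0<r\le r_0$. The radius $r_0=r_0(\beta,\kappa)$ is chosen in Appendix B.2.

**Assumption 1 (Regular solution).** The function $\mathcal L$ is $C^\beta$ on $\mathbb B$, with $\|\nabla^j\mathcal L\|\le\kappa$ for $1\le j\le\beta$. There is a point $\theta^\star\in r\mathbb B$ with $\nabla\mathcal L(\theta^\star)=0$, and $W^\star=\nabla^2\mathcal L(\theta^\star)$ satisfies $\|(W^\star)^{-1}\|\le\kappa$.

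Invertibility of $W^\star$ follows from the usual constraint qualification and second-order condition. Since (1) need not be convex, the assumption also places the initial point within a fixed distance of $\theta^\star$. That distance does not depend on $d$ or $t$.

**Assumption 2 (Sampling conditions).** Almost surely, $L(\cdot\,;\xi)$ is $C^3$ on $\mathbb B$. For $\theta\in\mathbb B$, $0\le j\le3$ and unit vectors $v_1,\dots,v_j$,
$$\|\nabla^jL(\theta;\xi)[v_1,\dots,v_j]\|_p\le\kappa .$$

Only one-dimensional projections are bounded, so a sample gradient may have norm of order $\sqrt D$. This scaling covers additive observation noise, as well as linear and logistic regression with sub-Gaussian data.

Let $\mathfrak P$ be the class of problems satisfying both assumptions. Throughout, $m\le d/2$, $1\le q\le d+1$ and $qt\ge d^2$, so that $\varepsilon\le1$.

### 3.2 Guarantees for the building blocks

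Put $\kappa'=2\kappa\,\mathbb E|TK(T)|$. For $\nu\ge1$ and $\eta\le1$, we call a pair $(\Psi,G)$ **$(\nu,\eta)$-admissible** if the following hold on $\frac12\mathbb B$, for all unit vectors $v$.

1. $\|\nabla^j\Psi\|\le\kappa'$ for $1\le j\le\beta$, and $\Psi$ has a critical point $\theta_\Psi\in2r_0\mathbb B$ with $\|\nabla^2\Psi(\theta_\Psi)^{-1}\|\le\kappa'$.
2. $G$ is almost surely $C^2$, $\mathbb EG=\nabla\Psi$, and $\|v^\top G(\theta)\|_2\lesssim\nu$.
3. $\|G(\theta)\|_p+\|\nabla G(\theta)v\|_p+\|\nabla^2G(\theta)[v,v]\|_p\lesssim\nu\sqrt D$.
4. $\|G(\theta)-G^\circ(\theta)\|_p\lesssim\eta\nu\sqrt D$ for some symmetrically distributed $G^\circ(\theta)$.

**Lemma 1.** Let $h$ be below a sufficiently small constant.

(a) On $\frac12\mathbb B$, $\|\nabla^j(\mathcal L_h-\mathcal L)\|\lesssim h^{\beta-j}$ for $0\le j\le\beta$. For $u\in[0,1]$ and independent $G_{2h},G_h$, the pair $(\Psi_{h,u},(1-u)G_{2h}+uG_h)$ is $(\sqrt D/h,h)$-admissible. Its critical point satisfies $\|\theta_{h,u}-\theta^\star\|\lesssim h^s$.

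(b) For $q\ge2$, the pair $(\mathcal L_h^\flat,G_h^\flat)$ is $(\sqrt{2D/q},1)$-admissible. Its critical point is within $O(h)$ of $\theta^\star$.

*Proof.* See Appendix B.1.

We measure the concentration and the asymmetry of a random vector $Z$ by
$$\pi_\delta(Z)^2=\sup\{\operatorname{Var}\varphi(Z):\ \varphi\in C^2,\ \|\nabla\varphi\|\le1,\ \|\nabla^2\varphi\|\le1/\delta\},$$
$$\operatorname{as}(Z)=\min\{\|Z-Z'\|_\beta:\ Z'\overset d=-Z\},$$
where the minimum is over couplings.

**Proposition 2.** Let $(\Psi,G)$ be $(\nu,\eta)$-admissible and $0<\delta\le1$. Then $X=\mathrm{Solve}(\Psi,\delta)$ uses $O(D\nu^2/\delta^2)$ draws of $G$, and
$$\|X-\theta_\Psi\|_p\lesssim\delta,\qquad \|\mathbb EX-\theta_\Psi\|\lesssim\delta^s,\qquad \pi_\delta(X)\lesssim\frac{\delta}{\sqrt D},\qquad \operatorname{as}(X-\theta_\Psi)\lesssim\delta(\eta+\delta).$$

*Proof.* See Appendix B.2.

The third bound produces the factor $1/\sqrt d$ in (4). The fourth lets us use solver outputs that are much noisier than the pilot: the symmetric part of their noise cancels in the mean of the odd differences (6).

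**Lemma 3.** Let $(\Psi,G)$ be $(\nu,\eta)$-admissible. Suppose $\varepsilon\le\delta\le1$, $\delta(\eta+\delta)\lesssim\varepsilon$ and $\|\hat\theta-\theta_\Psi\|_p\lesssim\varepsilon$. On $\frac12\mathbb B$, let $g\in C^\beta$ have derivatives of orders $1,\dots,\beta$ and evaluation variance bounded by a constant. If $\gamma\ge\delta^s$ and $\|\nabla^jg(\theta_\Psi)\|\lesssim\gamma\delta^{1-j}$ for $1\le j\le s$, then
$$\mathbb E\big|\hat I(g,\Psi,\delta,n)-g(\theta_\Psi)+g(\hat\theta)\big|\lesssim\frac{\gamma\delta}{\sqrt D}+\gamma\delta^s+\varepsilon^\beta+b(n,\delta)^\beta .$$

*Proof.* See Appendix B.3.

At level $\ell$ of (7) we can take $\gamma=h_\ell^s$. This decreases faster than $\delta_\ell$ increases, so the coarsest level dominates the fluctuations.

**Lemma 4.** For $h$ below a sufficiently small constant,
$$\Big|\mathcal L_h(\theta_{h,1})-\mathcal L_{2h}(\theta_{h,0})-\sum_i\omega_i\,g_h(\theta_{h,u_i})\Big|\lesssim h^{s\beta}.$$

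*Proof.* See Appendix B.4.

### 3.3 The risk bound

Define
$$\Delta=\frac{\varepsilon^2}{\sqrt d}+\varepsilon^\beta\Lambda^{8\beta}\quad(q=1),\qquad\qquad \Delta=\frac{\varepsilon^2}{\sqrt d}+\varepsilon^\beta\quad(q\ge2).$$

**Theorem 5 (Upper bound).** There is a $(t,q)$-method with
$$\sup_{\mathfrak P}\mathbb E|\hat f-f^\star|\lesssim t^{-1/2}+\Delta .$$
More precisely, if $\varepsilon$ is below a sufficiently small constant, then the pilot and correction tuned to $t$ use at most $\mathcal C_0t$ samples. They satisfy $\|\hat\theta-\theta^\star\|_p\lesssim\varepsilon$ and
$$\mathbb E|\mathcal L(\hat\theta)+\hat I-f^\star|\lesssim\Delta+t^{-1/2}(\sqrt t\,\Delta)^{1/(\beta+1)}.\tag{9}$$

*Proof.* See Appendix B.5.

## 4 Minimax Lower Bound

**Theorem 6 (Lower bound).** There is a constant $a_0>0$ such that every $(t,q)$-method, with outputs $\hat f\in\mathbb R$ and $\hat x\in\mathbb R^d$, satisfies
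$$\sup_{\mathfrak P}\ \mathbb P\Big(|\hat f-f^\star|\ge a_0\Big\{\frac1{\sqrt t}+\frac{\varepsilon^2}{\sqrt d}+\varepsilon^\beta\Big\}\Big)\ge\frac13,\qquad \sup_{\mathfrak P}\ \mathbb P\big(f(\hat x)-f^\star\ge a_0\varepsilon^2\big)\ge\frac9{10}.$$
Both bounds already hold for globally strongly convex objectives, known linear constraints and Gaussian noise.

*Proof.* See Appendix C.

The first term comes from an unknown additive constant. The second is the posterior spread of the squared norm of an imperfectly located minimizer. The third is the height of a smooth bump at the minimizer, too narrow for any query to find.

Theorems 5 and 6 prove (4). For $q=1$, the logarithmic factor matters only when $t$ is below $d^{2+\beta/(s(s-1))}$ times a power of $\log d$. Beyond that range, the bounds match up to constants.

## 5 Online Inference and the Efficiency Threshold

Now let $t\to\infty$, with $(d,m,q)$ allowed to depend on $t$. Fix $\underline\sigma\in(0,1]$. We call a sequence of $(t,q)$-methods **efficient** if $\sqrt t(\hat f-f^\star)/\sigma$ converges to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly over the problems in $\mathfrak P$ with $\sigma\ge\underline\sigma$.

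**Theorem 7 (Exact threshold).** An efficient sequence exists if and only if
$$\sqrt t\,\big(\varepsilon^2/\sqrt d+\varepsilon^\beta\big)\to0.\tag{10}$$
For $q=1$, this condition is equivalent to $t/d^{\,3+2/(\beta-2)}\to\infty$. For fixed $q\ge2$, it is equivalent to $t/d^3\to\infty$.

Under (10), the estimator (8) with a suitable $t'=o(t)$ is efficient. If $\hat\sigma^2$ is the sample variance of the values $L(\hat\theta;\xi_i)$ in (8), then
$$\mathbb P\big(f^\star\in[\hat f\pm z_{1-\phi/2}\,\hat\sigma/\sqrt t]\big)\to1-\phi$$
uniformly over the same problems, where $z_{1-\phi/2}$ is the standard normal quantile.

*Proof.* See Appendix D.

Above the threshold, the lack of derivatives has no first-order effect on the interval. Below it, valid intervals still exist, and their shortest possible length follows from Theorems 5 and 6.

**Corollary 8.** Let $0<\phi\le1/4$. Consider intervals produced by $(t,q)$-methods with coverage at least $1-\phi$ throughout $\mathfrak P$. Their smallest worst-case expected length is at least a constant times the right side of (4), and at most a constant times $(t^{-1/2}+\Delta)/\phi$.

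*Proof.* The upper bound follows from Theorem 5 and Markov's inequality. For the lower bound, apply Theorem 6 to the midpoint of the interval. In the worst case, the half-length is at least the threshold in that theorem with probability at least $1/3-\phi$. ∎

## 6 Conclusion

We obtained the minimax rate for the optimal value of a smooth constrained stochastic program from function values, jointly in the dimension, the sample size and the number of evaluations per sample. The rate gives a necessary and sufficient condition for oracle-efficient confidence intervals. This condition is polynomially weaker than the one needed to make the optimization error negligible.

The results have several limitations. For $q=1$, a logarithmic gap remains in the term $\varepsilon^\beta$. The upper bound is local and assumes that $\beta$, $\kappa$ and $t$ are known. Its constants can be exponential in a power of $\kappa$, and we have not tested the estimator numerically. Removing the logarithm, obtaining polynomial dependence on $\kappa$, and treating smoothness between two and three remain open.

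## Appendix A. Preliminary Lemmas

We use four standard inequalities, all with dimension-free constants.

- **Marcinkiewicz–Zygmund.** For i.i.d. centered Euclidean vectors, $\|n^{-1}\sum_{i\le n}Z_i\|_p\lesssim n^{-1/2}\|Z_1\|_p$.
- **Efron–Stein.** Let $Z$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. Then $\operatorname{Var}Z\le\sum_i\mathbb E\operatorname{Var}_iZ\le\sum_i\mathbb E(Z-Z_i)^2$, where $\operatorname{Var}_i$ is the variance in the $i$th variable.
- **Carbery–Wright (2001).** If $Q$ is a nonconstant polynomial of degree at most two in a Gaussian vector, then $\sup_z\mathbb P(|Q-z|\le x\sqrt{\operatorname{Var}Q})\lesssim\sqrt x$.
- **Anderson.** For a standard Gaussian vector $Z$, $\mathbb P(\|Z-z\|\le x)\le\mathbb P(\|Z\|\le x)$.

Whenever we differentiate under an expectation, the derivative is almost surely continuous and uniformly bounded in $L^2$. Fubini's theorem and uniform integrability then justify the exchange.

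**Lemma A.1.** Suppose $\|\nabla^2\Psi-W^\star\|\le1/(2\kappa)$ on a closed ball with center $z$. On that ball, $\|(\nabla^2\Psi)^{-1}\|\le2\kappa$ and $\|\theta-\theta'\|\le2\kappa\|\nabla\Psi(\theta)-\nabla\Psi(\theta')\|$. If the radius is at least $2\kappa\|\nabla\Psi(z)\|$, the ball contains exactly one critical point.

*Proof.* The map $\theta\mapsto\theta-(W^\star)^{-1}\nabla\Psi(\theta)$ has derivative of norm at most $1/2$. This gives both inequalities. Under the radius condition, the map sends the ball into itself, so it has a unique fixed point. ∎

**Lemma A.2.** Both $\pi_\delta$ and $\operatorname{as}$ are subadditive over sums of independent vectors, and $\pi_\delta$ is subadditive over concatenations of independent vectors. For a scalar $w$, a matrix $M$ and $\delta\le\delta'$,
$$\pi_\delta(wZ)\le\max\{|w|,w^2\}\pi_\delta(Z),\qquad \pi_\delta(Z)\le(\delta'/\delta)\pi_{\delta'}(Z),$$
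$$\operatorname{as}(MZ)\le\|M\|\operatorname{as}(Z),\qquad \operatorname{as}(Z)\le\operatorname{as}(\tilde Z)+2\|Z-\tilde Z\|_\beta .$$
In particular, averaging independent copies increases neither quantity.

*Proof.* For $\pi_\delta$, use Efron–Stein and rescale the test function. For $\operatorname{as}$, use product couplings, the image of a coupling under $M$, and the triangle inequality for the Wasserstein distance. ∎

**Lemma A.3.** If $\|\nabla^s\Phi\|\lesssim1$ everywhere, then
$$\Big\|\sum_jw_j\,\mathbb E\Phi(\bar X_j)-\Phi(\mathbb EX)\Big\|\lesssim\|X-\mathbb EX\|_s^s .$$

*Proof.* Lagrange interpolation at the nodes $2^{-j}$ gives $\sum_jw_j2^{-jk}=\mathbf 1_{\{k=0\}}$ for $0\le k\le s-2$. Expand $\Phi$ at $\mathbb EX$ to degree $s-1$. The remainder satisfies the stated bound, and the linear term has mean zero.

Consider the term of degree $k\ge2$ for a mean of $n$ copies, and group its summands according to which indices coincide. A partition with a singleton contributes zero. A partition into $l\le k/2$ blocks contributes a fixed vector times $n^{-k}n(n-1)\cdots(n-l+1)$. The expectation is therefore a linear combination of $n^{-1},\dots,n^{-(s-2)}$, which the weights cancel. ∎

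**Lemma A.4.** Suppose $\|Z\|_p\lesssim\delta$ and $\pi_\delta(Z)\lesssim\delta/\sqrt D$. If $H\in C^2$ satisfies $\delta^j\|\nabla^jH(z)\|\le(1+\|z\|/\delta)^\beta$ for $j=0,1,2$, then $\mathbb E|H(Z)-\mathbb EH(Z)|\lesssim D^{-1/2}$.

*Proof.* The function $\varphi(z)=(\delta^2+\|z\|^2)^{1/2}$ is a test function for $\pi_\delta$. Put $\varrho=4\mathbb E\varphi(Z)\asymp\delta$. Chebyshev's inequality gives $\mathbb P(\|Z\|\ge\varrho/2)\lesssim1/D$.

Let $H_1(z)=H(z)\chi(\|z\|^2/\varrho^2)$. A constant multiple of $\delta H_1$ is a test function, so $\operatorname{Var}H_1(Z)\lesssim1/D$. Since $p=2\beta$, Cauchy–Schwarz gives $\mathbb E|H(Z)-H_1(Z)|\lesssim D^{-1/2}$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

The divergence theorem gives, for real $z$,
$$\mathbb E[\varphi(\theta+zU)U]=\frac zD\,\mathbb E[\nabla\varphi(\theta+zV)].\tag{11}$$
This proves that $G_h$ and $G_h^\flat$ have the stated means.

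(a) We have $\mathbb E[TK(T)T^i]=\mathbf 1_{\{i=0\}}$ for $0\le i\le s$. Taylor expansion of $\nabla^j\mathcal L$ therefore gives $\|\nabla^j(\mathcal L_h-\mathcal L)\|\lesssim h^{\beta-j}$. Apply Lemma A.1 on the ball of radius $1/(4\kappa^2)$ around $\theta^\star$. This gives condition 1 of admissibility and $\|\theta_{h,u}-\theta^\star\|\lesssim h^s$.

Condition on $(T,U)$ and apply Assumption 2. The three norms in condition 3 are then $O(D/h)$, and
$$\mathbb E(v^\top G_h)^2\lesssim(D/h)^2\,\mathbb E(v^\top U)^2=D/h^2 .$$
The vector $G_h^\circ=(D/h)K(T)L(\theta;\xi)U$ is symmetric, and $\|G_h-G_h^\circ\|_p\lesssim D$. This is condition 4 with $\eta=h$. All these bounds pass to the independent combination $(1-u)G_{2h}+uG_h$.

(b) The first two derivatives of $\mathcal L^\flat_h-\mathcal L$ are $O(h)$, so Lemma A.1 again gives condition 1 and the location of the critical point.

Given $\xi$, the estimate $G^\flat_h$ is a mean of $q-1$ i.i.d. vectors $Z_i$. By (11), their conditional mean is $\bar Z=\mathbb E_V\nabla L(\theta+hV;\xi)$. Assumption 2 gives
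$$\|\bar Z\|_p\le\kappa\sqrt D,\qquad \|v^\top\bar Z\|_2\le\kappa,\qquad \|Z_i\|_p\le\kappa D,\qquad \|v^\top Z_i\|_2\le\kappa\sqrt D .$$
Applying Marcinkiewicz–Zygmund conditionally on $\xi$, we obtain $\|G_h^\flat\|_p\lesssim D/\sqrt q$ and $\|v^\top G^\flat_h\|_2\lesssim\sqrt{D/q}$. The same argument, with $L$ replaced by its first or second derivative along $v$, completes condition 3. Condition 4 holds with $G^\circ=0$. ∎

### B.2 Proof of Proposition 2

Call a map *regular* if its derivatives of orders $1,\dots,s$ are continuous and bounded on $\mathbb R^D$ by a constant. The maps $R_a$ and $\Phi_\pm$ are regular, and so is any composition of a fixed number of regular maps.

Let $\hat\Phi$ be an almost surely $C^2$ random map, and write $N=\hat\Phi-\Phi$. We call $\hat\Phi$ *$\delta$-accurate* for a regular $\Phi$, with constant $A\ge1$, if for all $\theta$ and unit $v$,
$$\|N(\theta)\|_p\le A\delta,\quad \|\mathbb EN(\theta)\|\le A\delta^s,\quad \pi_\delta(N(\theta))\le\frac{A\delta}{\sqrt D},\quad \operatorname{as}(N(\theta))\le A\delta(\eta+\delta),\tag{12}$$
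$$\|\nabla N(\theta)v\|_p\le A\delta,\qquad \|\nabla^2\hat\Phi(\theta)[v,v]\|_2\le A.\tag{13}$$

**Step 1: the maps $\hat\Phi_\pm$ are accurate.** Their error is $N=\sum_{i\le n}Z_i$, where $n=\lceil D\nu^2/\delta^2\rceil\ge D$ and $Z_i=\pm(G_i-\mathbb EG_i)\circ R/(n\kappa')$. The bias is zero. Marcinkiewicz–Zygmund and condition 3 give the first bound in (12) and both bounds in (13). By condition 4, $N(\theta)$ is within $O(\eta\delta)$ in $L^p$ of a sum of independent symmetric vectors. This bounds its asymmetry.

For a test function $\varphi$ of $\pi_\delta$,
$$|\varphi(N)-\varphi(N-Z_i)|\le|\nabla\varphi(N-Z_i)^\top Z_i|+\|Z_i\|^2/(2\delta).$$
Since $Z_i$ is independent of $N-Z_i$, Efron–Stein and conditions 2 and 3 give
$$\operatorname{Var}\varphi(N)\lesssim\frac{\nu^2}n+\frac{\nu^4D^2}{n^3\delta^2}\le\frac{\delta^2}D+\frac{\delta^2}n\le\frac{2\delta^2}D .$$

**Step 2: one application of $\star$.** Let $\Phi$ be regular and $\rho$-Lipschitz, and let $\hat\Phi$ be $\delta$-accurate for it. Fix a deterministic point $\mu$, and put
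$$Y=\hat\Phi\star X,\qquad e=\|X-\mu\|_p,\qquad S=\sum_j|w_j|,\qquad \bar\rho=\rho+A\delta .$$
We claim that, for a constant $\mathcal C$,
$$\begin{aligned}
\|Y-\Phi(\mu)\|_p&\le S\rho e+\mathcal C\delta,\\
\|\mathbb EY-\Phi(\mu)\|&\le\rho\|\mathbb EX-\mu\|+\mathcal C(e^s+\delta^s),\\
\pi_\delta(Y)&\le S^2(\bar\rho+\bar\rho^2)\,\pi_\delta(X)+\mathcal C\delta/\sqrt D,\\
\operatorname{as}(Y-\Phi(\mu))&\le S\rho\operatorname{as}(X-\mu)+\mathcal C(\eta\delta+\delta^2+e^2).
\end{aligned}\tag{14}$$
The first line uses $\sum_jw_j=1$ and the triangle inequality. The second follows from Lemma A.3 and the bias bound in (12).

For the third, take a test function $\varphi$ and put $\bar\varphi(\theta)=\mathbb E\varphi(\hat\Phi(\theta))$. By (13), $\|\nabla\bar\varphi\|\le\bar\rho$ and $\delta\|\nabla^2\bar\varphi\|\le\bar\rho^2+A\delta$. The law of total variance yields
$$\pi_\delta(\hat\Phi(\bar X_j))\le A\delta/\sqrt D+(\bar\rho+\bar\rho^2)\pi_\delta(X).$$
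Sum over $j$ using Lemma A.2.

For the fourth, write
$$\hat\Phi(\bar X_j)-\Phi(\mu)=N(\mu)+\nabla\Phi(\mu)(\bar X_j-\mu)+\mathrm{Rem}.$$
The first two terms are independent. By (13), Taylor's theorem and $p=2\beta$, we have $\|\mathrm{Rem}\|_\beta\lesssim\delta e+e^2$. Lemma A.2 completes (14).

**Step 3: accuracy survives composition.** Let $\hat\Phi_1$ and $\hat\Phi_2$ be $\delta$-accurate for $\Phi_1$ and $\Phi_2$. We show that $\theta\mapsto\hat\Phi_2\star\hat\Phi_1(\theta)$ is $\delta$-accurate for $\Phi_2\circ\Phi_1$, with a larger constant. The bounds (12) follow from (14) with $\mu=\Phi_1(\theta)$.

For (13), let $\bar X(\theta)$ be a mean of copies of $\hat\Phi_1(\theta)$, and put $Z=\nabla\bar X(\theta)v$. The error in the first derivative of $\hat\Phi_2\circ\bar X$ is
$$(\nabla\hat\Phi_2-\nabla\Phi_2)(\bar X)Z+\nabla\Phi_2(\bar X)(Z-\nabla\Phi_1v)+\{\nabla\Phi_2(\bar X)-\nabla\Phi_2(\Phi_1)\}\nabla\Phi_1v .$$
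Each term is $O(\delta)$ in $L^p$; for the first, condition on the map $\bar X$. The second derivative is
$$\nabla^2\hat\Phi_2(\bar X)[Z,Z]+\nabla\hat\Phi_2(\bar X)\nabla^2\bar X[v,v].$$
Its $L^2$ norm is $\lesssim\|Z\|_4^2+\|\nabla^2\bar X[v,v]\|_2\lesssim1$.

**Step 4: a contraction.** Set $\rho=1/(8S^2B^{s/2})$ and $W=\nabla^2\Psi(\theta_\Psi)$. The map $\Phi_-\circ\Phi_+$ fixes $\theta_\Psi$. Its derivative there is $I-W^2/\kappa'^2$, which has norm at most $1-\kappa'^{-4}$. Hence, if $a\le1/4$ and $\theta_\Psi\in\frac a2\mathbb B$,
$$\|\nabla(\Phi_-\circ\Phi_+)^J\|\le(1-\kappa'^{-4})^J+\mathcal C_Ja\quad\text{on }a\mathbb B,$$
where $\mathcal C_J$ does not depend on $a$. The Lipschitz constant of $R_a$ does not depend on $a$ either.

Choose $J$ large and then $a$ small, so that $\Phi_\circ$ is globally $\rho$-Lipschitz. Set $r_0=\min\{a/4,1/(4\kappa^2)\}$. Then $\Phi_\circ(\theta_\Psi)=\theta_\Psi$, and by Lemma A.1 the point $\theta^\star$ in Assumption 1 is unique. By Steps 1 and 3, $\hat\Phi_{\circ,\delta}$ is $\delta$-accurate for $\Phi_\circ$ with a constant $A$. Set $\bar\delta=\rho/A$.

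**Step 5: the recursion.** If $\delta>\bar\delta$, the proposition is immediate. Otherwise apply (14) to (5), with $\mu=\theta_\Psi$ and $\bar\rho\le2\rho$. Divide the error, bias, concentration $\pi_{\delta^{(j)}}$ and asymmetry of $X_j$ by
$$\delta^{(j)},\qquad (\delta^{(j)})^s,\qquad \delta^{(j)}/\sqrt D,\qquad \delta^{(j)}(\eta+\delta^{(j)}),$$
respectively. Since $\delta^{(j-1)}=\sqrt B\,\delta^{(j)}$, the four normalized recursions have multipliers at most
$$S\rho\sqrt B,\qquad \rho B^{s/2},\qquad 4S^2\rho B,\qquad S\rho B .$$
For the third we used the change of scale in Lemma A.2. Each multiplier is at most $1/2$, and the initial values are bounded because $\delta^{(0)}\asymp1$. The first sequence is therefore bounded. This bounds the additive terms in the other three recursions, so those sequences are bounded too.

Finally, $X_j$ uses fewer than $B/2$ copies of $X_{j-1}$ and $O(D\nu^2/(\delta^{(j)})^2)$ further draws. The latter quantity grows by the factor $B$ per level, so the total is $O(D\nu^2/\delta^2)$. ∎

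### B.3 Proof of Lemma 3

Replace $g$ by $g\circ R$, which has bounded derivatives on $\mathbb R^D$. This changes neither $g(\hat\theta)$ nor the function near $\theta_\Psi$. Write $b=b(n,\delta)=\alpha\delta$.

**Monte Carlo error.** Given the pilot and the solver outputs, $\hat M_k-M_k$ is centered. Its standard deviation is $\lesssim n^{-1/2}(\delta/b)^k$. The maximum over $1\le k\le s$ occurs at an endpoint, so it is at most $b^\beta$ by the definition of $b$.

**Decomposition.** Let $P$ be the Taylor polynomial of $g$ of degree $s$ at $\hat\theta$, and put $\psi=g-P$. Then
$$\|\nabla^j\psi(\hat\theta+y)\|\lesssim\|y\|^{\beta-j},\qquad 0\le j\le s.\tag{15}$$
The kernels in (6) extract the coefficient of $T_1\cdots T_k$ from a polynomial of degree $s$. Thus
$$M_k=\nabla^kg(\hat\theta)[Y_1,\dots,Y_k]+M_k^\psi(Y_1,\dots,Y_k),$$
where $M^\psi_k$ is (6) with $\psi$ in place of $g\circ R$.

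**Mean of the polynomial part.** By independence, the conditional mean of $\sum_k\nabla^kg(\hat\theta)[Y_1,\dots,Y_k]/k!$ given $\hat\theta$ is $P(\mathbb EX)-g(\hat\theta)$. Proposition 2 and (15) give
$$\mathbb E|P(\mathbb EX)-g(\mathbb EX)|\lesssim(\varepsilon+\delta^s)^\beta\lesssim\varepsilon^\beta+\gamma\delta^s .$$
The hypotheses imply $\|\nabla g\|\lesssim\gamma$ within distance $O(\delta)$ of $\theta_\Psi$. Hence $|g(\mathbb EX)-g(\theta_\Psi)|\lesssim\gamma\delta^s$.

**Mean of the remainder.** Put $Z_i=X^{(i)}-\theta_\Psi$. Independently over $i$ and of $\hat\theta$, couple $Z_i$ with $Z_i'\overset d=-Z_i$ so that $\|Z_i-Z_i'\|_\beta\lesssim\delta(\eta+\delta)\lesssim\varepsilon$. Set $Y_i'=Z_i'-(\theta_\Psi-\hat\theta)$. Given $\hat\theta$, the vector $Y_i'$ has the law of $-Y_i$. Moreover, $\|Y_i-Y_i'\|_\beta\lesssim\varepsilon$.

Since $K$ is odd, $M_k^\psi$ is odd in each argument. Consequently,
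$$\mathbb E[M_k^\psi\mid\hat\theta]=2^{-k}\,\mathbb E\Big[\sum_{\mathcal S\subseteq\{1,\dots,k\}}(-1)^{|\mathcal S|}M_k^\psi(Y^{\mathcal S})\ \Big|\ \hat\theta\Big],$$
where $Y^{\mathcal S}$ has $Y_i'$ in the positions $i\in\mathcal S$ and $Y_i$ elsewhere. The sum is a mixed difference of order $k$. By (15), its absolute value is at most a constant times
$$\prod_{i\le k}\|Y_i-Y_i'\|\cdot\Big(\alpha\sum_{i\le k}(\|Y_i\|+\|Y_i'\|)\Big)^{\beta-k}.$$
By Hölder's inequality, the expectation of this expression is $\lesssim\varepsilon^kb^{\beta-k}\le\varepsilon^\beta+b^\beta$.

**Fluctuation.** Given $\hat\theta$, view $M_k$ as a function of $z=(Z_1,\dots,Z_k)$. Put
$$\Xi=(1+\|\hat\theta-\theta_\Psi\|/\delta)(1+\|z\|/\delta),$$
so that $\|Y_i\|\le\delta\,\Xi$. Taylor expansion at $\theta_\Psi$ and $\gamma\ge\delta^s$ give $\|\nabla^kg(\hat\theta)\|\lesssim\gamma\delta^{1-k}\Xi^{\beta-k}$. Together with (15), this yields, for $j=0,1,2$,
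$$\delta^j\|\nabla^j_zM_k\|\lesssim(\gamma\delta+\delta^kb^{\beta-k})\,\Xi^\beta\lesssim(\gamma\delta+b^\beta)\,\Xi^\beta .$$
By Proposition 2 and Lemma A.2, the vector $(Z_1,\dots,Z_k)$ satisfies the hypotheses of Lemma A.4. Apply that lemma conditionally and integrate over $\hat\theta$ to obtain
$$\mathbb E\big|M_k-\mathbb E[M_k\mid\hat\theta]\big|\lesssim(\gamma\delta+b^\beta)/\sqrt D .$$
Adding the four contributions proves the lemma. ∎

### B.4 Proof of Lemma 4

The implicit function theorem shows that $u\mapsto\theta_{h,u}$ is $C^1$. Since $\theta_{h,u}$ is critical for $\Psi_{h,u}$,
$$\mathcal L_h(\theta_{h,1})-\mathcal L_{2h}(\theta_{h,0})=\int_0^1g_h(\theta_{h,u})\,du .$$
It suffices to approximate the integrand uniformly, to within $O(h^{s\beta})$, by a polynomial of degree $s$ in $u$.

Let $P$ and $Q$ be the Taylor polynomials of degree $s$ of $\mathcal L_{2h}$ and $g_h$ at $\theta^\star$. Rescale them as
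$$\tilde P(y)=h^{-2}P(\theta^\star+hy),\qquad \tilde Q(y)=h^{-\beta}Q(\theta^\star+hy).$$
By Lemma 1(a), all their derivatives of positive order are bounded on $\mathbb B$. For $0\le z\le h^{s-1}$, the Hessian of $\tilde P+z\tilde Q$ is $W^\star+O(h)$ on $\mathbb B$, and its gradient at $0$ is $O(h^{s-1})$. Lemma A.1 gives a critical point $y(z)=O(h^{s-1})$. Repeated differentiation of
$$y'=-\{\nabla^2(\tilde P+z\tilde Q)(y)\}^{-1}\nabla\tilde Q(y)$$
shows that the first $\beta$ derivatives of $y$ are bounded.

The point $\tilde\theta_u=\theta^\star+hy(uh^{s-1})$ is critical for $P+uQ$ and lies within $O(h^s)$ of $\theta^\star$. Hence $\|\nabla\Psi_{h,u}(\tilde\theta_u)\|\lesssim h^{s^2}$, and Lemma A.1 gives $\|\tilde\theta_u-\theta_{h,u}\|\lesssim h^{s^2}$. Since $\|\nabla g_h\|\lesssim h^s$,
$$|g_h(\theta_{h,u})-Q(\tilde\theta_u)|\lesssim h^{s+s^2}+\|\tilde\theta_u-\theta^\star\|^\beta\lesssim h^{s\beta}.$$
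Finally, $Q(\tilde\theta_u)=h^\beta\tilde Q(y(uh^{s-1}))$ has $\beta$th derivative in $u$ of order $h^{\beta+\beta(s-1)}=h^{s\beta}$. Its Taylor polynomial of degree $s$ is the required approximation. ∎

### B.5 Proof of Theorem 5

The pilot bound follows from Lemma 1 and Proposition 2. To prove (9), we use the identity
$$\sqrt t\,b(t,\delta)^\beta=\max\{x^{1/(\beta+1)},\,x^{s/(\beta+s)}\},\qquad x=\sqrt t\,\delta^\beta .\tag{16}$$

**The case $q\ge2$.**Each solver call uses $O(D^2/(q\varepsilon^2))=O(t)$ samples, and so does the Monte Carlo step. We have $\|\theta_\Psi-\theta^\star\|\lesssim\varepsilon^\beta$, so Lemma 3 applies with $g=\mathcal L$ and $\gamma=\delta=\varepsilon$. The error is $\lesssim\Delta+b(t,\varepsilon)^\beta$. In (16) we have $x\le\sqrt t\Delta$, and both exponents lie in $[1/(\beta+1),1]$. This proves (9).

**The case $q=1$.**

*Parameters and cost.* For small $\varepsilon$ we have $\zeta\le1$, $4^{-s\bar\ell}\asymp\zeta$, $\bar\ell+1\lesssim\Lambda$ and $\Delta\asymp\varepsilon^2\zeta$. Also,
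$$h_\ell\delta_\ell=(\ell+1)\varepsilon^{\beta/s}=(\ell+1)\frac d{\sqrt t},\qquad \frac{\delta_\ell}{h_\ell}\le(\bar\ell+1)\zeta^{-1/s}\varepsilon^{(s-1)/s}\lesssim\Lambda^{-7}.$$
Thus $\delta_\ell\le h_\ell$ and $\delta_\ell(h_\ell+\delta_\ell)\lesssim\varepsilon$. Level $\ell$ uses $O(D^2/(h_\ell\delta_\ell)^2+n_\ell)=O(n_\ell)$ samples, and $\sum_\ell n_\ell\lesssim t$.

*Target of the correction.* Replace each increment estimate in (7) by its target $g(\theta_\Psi)-g(\hat\theta)$. Since $\sum_i\omega_i=1$, the terms at $\hat\theta$ telescope to $-\mathcal L(\hat\theta)$. By Lemma 4 and $\theta_{h,0}=\theta_{2h,1}$, the remaining terms sum to
$$\mathcal L(\theta_{h_{\bar\ell},1})+O\Big(\sum_\ell h_\ell^{s\beta}\Big)=f^\star+O(h_{\bar\ell}^{2s}+\varepsilon^\beta)=f^\star+O(\Delta).$$

*Estimation errors.* All the critical points are within $O(\varepsilon)$ of $\theta^\star$. Apply Lemma 3 with $\gamma=h_\ell^s$ at level $\ell$. For the first term of (7), its derivative hypothesis holds because the gradient vanishes at the critical point and $\gamma=\delta_0$. For the other terms, it follows from Lemma 1(a) and $\delta_\ell\le h_\ell$.

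The first three terms in the bound of Lemma 3 sum to at most a constant times
$$\sum_{\ell\le\bar\ell}\Big\{(\ell+1)2^{-(s-1)\ell}\frac{\varepsilon^2}{\sqrt D}+(\ell+1)^s\varepsilon^\beta\Big\}\lesssim\frac{\varepsilon^2}{\sqrt d}+\Lambda^\beta\varepsilon^\beta\le\Delta .$$

For the last term, note that $b(n_\ell,\delta_\ell)\le b(t,(\ell+1)\delta_\ell)$. These upper bounds grow at least geometrically, so
$$\sum_\ell b(n_\ell,\delta_\ell)^\beta\lesssim b(t,\tilde\delta)^\beta,\qquad \tilde\delta:=(\bar\ell+1)\delta_{\bar\ell}\lesssim\Lambda^2\varepsilon\,\zeta^{-1/(2s)}.$$
Use first $t^{-1/2}=\varepsilon^{\beta/s}/d\le\varepsilon^{\beta/s}\zeta^2$, and then $\zeta\ge\varepsilon^{s-1}\Lambda^{8\beta}$. Since $s\ge2$,
$$\frac{t^{-1/2}\tilde\delta^s}{(\varepsilon^2\zeta)^{1+s/\beta}}\lesssim\Lambda^{2s}\,\varepsilon^{\frac\beta s+s-2-\frac{2s}\beta}\,\zeta^{-\frac{s-1}{2\beta}}\le\Lambda^{4-2s}\,\varepsilon^{\frac{(s-1)(s-2)}{2s}}\le1 .$$
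In the notation of (16) with $\delta=\tilde\delta$, this says that $x^{s/(\beta+s)}\lesssim\sqrt t\Delta$. The other entry of (16) is this one raised to the power $(\beta+s)/(s(\beta+1))$, which lies in $[1/(\beta+1),1]$. This proves (9).

**The final average.** Apply (9) with $t'\asymp t$. The average in (8) adds an error of order $t^{-1/2}$, so the risk is $\lesssim t^{-1/2}+\Delta$. If $t'=0$, or if the corresponding $\varepsilon$ exceeds the required constant, then $t^{-1/2}+\Delta\gtrsim1$. In that case $\hat f=0$ suffices, because $|f^\star|\le\kappa$. ∎

## Appendix C. Proof of Section 4

We prove Theorem 6. Radial cutoffs and Gaussian posterior eigenspaces also appear in the optimization lower bounds of Zhang et al. (2026a,b). The use of small bumps follows the functional-estimation bounds of Nemirovski (2000) and Koltchinskii and Zhilova (2021).

**Step 1: the prior.** Let $k=d-m\ge d/2$, write $x=(y,z)\in\mathbb R^k\times\mathbb R^m$, and take $c(x)=z$. For small constants $a_1,a_2,a_3$, set
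$$\tau=a_1\varepsilon/\sqrt k,\qquad \varrho=a_2a_1\varepsilon,\qquad H=a_3\varrho^\beta\,\mathbf 1_{\{qt\le e^k\}}.$$
Draw independently $v_0\sim\mathcal N(0,1/(400\sqrt t))$, $v\sim\mathcal N(0,\tau^2I_k)$ and a uniform sign $\varsigma$. Define
$$f(x)=\tfrac12\|x\|^2+v_0-v^\top\varphi(y)+\varsigma H\chi(\|y-v\|^2/\varrho^2).$$
With independent standard Gaussians $\xi_0\in\mathbb R$ and $\xi_1\in\mathbb R^k$, the two models are as follows.

- For $q=1$, take $\varphi=R_h$ with $h=\varepsilon^{1/s}$, and $F=f+\xi_0$.
- For $q\ge2$, take $\varphi(y)=y$, and $F=f+\xi_0-\xi_1^\top y$.

The event $\mathcal E=\{|v_0|\le1,\ \|v\|\le20a_1\varepsilon\}$ has probability at least $0.99$. On $\mathcal E$, for $1\le j\le\beta$, the $j$th derivative of $v^\top R_h$ is $O(a_1h^{\beta-j})$. That of the bump is $O(a_3\varrho^{\beta-j})$. For small $a_1$ and $a_3$, in either model, these derivatives of $f-\frac12\|x\|^2$ therefore have norm at most $1/10$ everywhere. We also arrange that $\|v\|\le r$ and, for $q=1$, that $\|v\|<h/2$.

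On $\mathcal E$, the objective is then strongly convex with global minimizer $x^\star=(v,0)$, and $\lambda^\star=0$. The KKT matrix has singular values in $[1/2,2]$. Assumption 2 holds with constant $3+\sqrt{2p}\le\beta+4$. The problem thus belongs to $\mathfrak P$, and
$$f^\star=v_0-\tfrac12\|v\|^2+\varsigma H.\tag{17}$$
Outside $\mathcal E$, we take (17) as the definition of $f^\star$.

**Step 2: the posterior without the bump.** Run the method on the same problem with the bump deleted, and condition on its internal randomness. All possible answers are jointly Gaussian with $(v_0,v)$, and each query is determined by earlier answers. By successive conditioning, the posterior at any time is the Gaussian posterior for the realized queries, treated as a fixed design.

The posterior precision is the prior precision plus a matrix $\mathcal I$.

- For $q=1$, $\mathcal I$ is the sum of the outer products of the vectors $(1,-\varphi(y_i))$.
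- For $q\ge2$, sample $i$ reveals the projection of $(v_0,v)+\mathcal N(0,I)$ onto a subspace of dimension at most $q$. Then $\mathcal I$ is the sum of the corresponding projectors.

In both cases $\mathcal I_{00}\le t$. The trace of the block $\mathcal I_{vv}$ is at most $th^2$ or $qt$, respectively, and each of these equals $d^2/\varepsilon^2$.

Let $\Pi$ project onto the eigenvectors of $\mathcal I_{vv}$ with eigenvalue at most $\tau^{-2}$. For $a_1\le1/3$, its corank is at most $\tau^2d^2/\varepsilon^2\le4a_1^2k\le k/2$. The marginal precision of $v$ is a Schur complement, so the posterior covariance $\Sigma$ of $v$ satisfies
$$\Sigma\succeq(\tau^{-2}I+\mathcal I_{vv})^{-1}\succeq\tfrac12\tau^2\,\Pi,\qquad \operatorname{rank}\Pi\ge k/2.\tag{18}$$

**Step 3: the bump is not found.** By (18), the posterior law of $v$ contains an independent $\mathcal N(0,\tau^2\Pi/2)$ summand. Let $y$ be any point determined by the past. Anderson's inequality and the Chernoff bound give
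$$\mathbb P(\|y-v\|\le\varrho\mid\text{past})\le\mathbb P(\chi^2_{\operatorname{rank}\Pi}\le2a_2^2k)\le e^k(1+a_2^{-2})^{-k/4}\le e^{-6k}\tag{19}$$
for small $a_2$, where $\chi^2_j$ denotes a chi-squared variable.

The runs with and without the bump coincide unless a query lands within $\varrho$ of $v$. If $H>0$, there are at most $e^k$ queries. The two runs therefore differ with probability at most $e^{-5k}<0.01$.

Apply (19) also to the output $\hat x$ on the problem without the bump. With probability at least $0.98$, the event $\mathcal E$ holds and $\|\hat x-x^\star\|\ge\varrho$. Strong convexity now gives the second claim of the theorem.

**Step 4: three independent sources of error.** Condition on the full transcript of the run without the bump. Given $v$, the variable $v_0$ is Gaussian, with mean affine in $v$. Its variance $\sigma_0^2$ does not depend on $v$ and is at least $(t+400\sqrt t)^{-1}$. The sign $\varsigma$ remains independent of $(v_0,v)$. Hence (17) becomes
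$$f^\star=\sigma_0Z+Q(v)+\varsigma H,\tag{20}$$
with three conditionally independent summands. Here $Z$ is standard normal, and $Q$ is a quadratic polynomial with Hessian $-I$. By (18),
$$\operatorname{Var}Q(v)\ge\tfrac12\operatorname{Tr}\Sigma^2\ge k\tau^4/16\gtrsim\varepsilon^4/d .$$

For a small constant $a_4$, each summand of (20) has probability at most $1/2$ of lying in any given interval of half-length
$$a_4t^{-1/2},\qquad a_4\varepsilon^2/\sqrt d,\qquad H/2\ \ (\text{if }H>0),$$
respectively. The middle assertion is the Carbery–Wright inequality. By independence, the sum has the same property for the largest of these half-lengths.

If $H=0$, then $(d+1)t>e^{d/2}$, so $d\lesssim\log(et)$. In that case
$$\sqrt t\,\varepsilon^\beta\le d^2/\sqrt t\lesssim\log^2(et)/\sqrt t,\tag{21}$$
and $\varepsilon^\beta$ is absorbed by $t^{-1/2}$.

In every case, with probability at least $1/2$, the output of the run without the bump differs from $f^\star$ by at least a constant times the right side of (4). Removing $\mathcal E^c$ and the event that the runs differ leaves probability at least $0.48$. This proves the first claim. ∎

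## Appendix D. Proof of Section 5

We prove Theorem 7.

**The thresholds.** For $q=1$,
$$\sqrt t\,\varepsilon^2/\sqrt d=(d^{3s-1}/t^{s-1})^{1/(2\beta)}.$$
This tends to zero exactly when $t/d^{3+2/(\beta-2)}\to\infty$. In that case, eventually
$$\sqrt t\,\varepsilon^\beta=d^st^{-(s-1)/2}\le t^{-(s-1)^2/(6s-2)},$$
which tends to zero even after multiplication by $\Lambda^{8\beta}$.

For fixed $q\ge2$, we have $\sqrt t\,\varepsilon^2/\sqrt d\asymp(d^3/t)^{1/2}$ and $\sqrt t\,\varepsilon^\beta\le d^3/t$. This proves the stated equivalences. It also shows that (10) implies $y_t:=\sqrt t\Delta\to0$ for every $q$.

**Sufficiency.** Put $\vartheta=y_t^{1/(2\beta+2)}$, and tune the pilot and correction to $t'=\lceil\vartheta t\rceil$. They use $o(t)$ samples, so $t_0/t\to1$. The quantities associated with $t'$ satisfy $\Delta'\le\vartheta^{-\beta/2}\Delta$, and hence $\varepsilon'\to0$. By (9),
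$$\sqrt t\,\mathbb E|\mathcal L(\hat\theta)+\hat I-f^\star|\lesssim\vartheta^{-\beta/2}y_t+\vartheta^{-1}y_t^{1/(\beta+1)}\to0 .$$
For a fresh sample, Assumption 2 gives $\|L(\hat\theta;\xi)-L(\theta^\star;\xi)\|_2\lesssim\varepsilon'$. Conditioning on $\hat\theta$, we obtain
$$\sqrt t\,(\hat f-f^\star)=\frac{\sqrt t}{t_0}\sum_{i=1}^{t_0}\{L(\theta^\star;\xi_i)-f^\star\}+o_{L^1}(1)$$
uniformly over $\mathfrak P$. The summands have uniformly bounded sixth moments, so the Berry–Esseen theorem gives efficiency.

The sample standard deviations of $L(\hat\theta;\xi_i)$ and $L(\theta^\star;\xi_i)$ differ by $O(\varepsilon')$ in $L^2$. The latter is uniformly consistent for $\sigma$. Slutsky's theorem gives the coverage statement.

**Necessity.** Suppose the left side of (10) is bounded away from zero along a subsequence. Then $d\to\infty$ along it, and we use the prior of Appendix C. Its problems on $\mathcal E$ have $1\le\sigma^2\le1+\|v\|^2\le2$.

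If $\varepsilon$ is bounded away from zero along a further subsequence, Appendix C gives errors of constant size with probability at least $1/3$. This contradicts efficiency, so we may assume $\varepsilon\to0$. Then $\sigma\to1$ uniformly on $\mathcal E$. Moreover, $\mathbb P(\mathcal E)\to1$, and the runs with and without the bump coincide with probability tending to one.

By (21), $\sqrt t(\varepsilon^2/\sqrt d+H)$ stays bounded away from zero. In (20), split off from $\sigma_0Z$ an independent Gaussian of variance exactly $(t+400\sqrt t)^{-1}$. For the run without the bump, conditionally on its transcript, this gives
$$\sqrt t\,(f^\star-\hat f)\overset d=(1+o(1))Z_1+Y .$$
Here $Z_1$ is standard normal and independent of $Y$. By Step 4 of Appendix C, there is $a_5>0$, independent of $t$ and of the transcript, with $\mathbb P(|Y|\ge a_5)\ge1/2$.

The probability $\mathbb P(|Z_1+z|\le1)$ is strictly decreasing in $|z|$. Averaging over the prior, we therefore have
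$$\limsup\,\mathbb P\big(\sqrt t\,|\hat f-f^\star|\le1\big)\le\tfrac12\mathbb P(|Z_1|\le1)+\tfrac12\mathbb P(|Z_1+a_5|\le1)<\mathbb P(|Z_1|\le1).$$
For an efficient sequence, the left side would equal $\mathbb P(|Z_1|\le1)$. This contradiction completes the proof. ∎
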